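# Dimension-Free MMD Quantization: Relative Error via Mean Shift and Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating a probability measure by $M$ weighted points under the maximum mean discrepancy (MMD) is a non-convex problem. For the squared-exponential kernel, we give approximation guarantees that hold for every target, bandwidth and dimension. With $M^{O(\log M)}$ nodes, one can achieve at most three times the optimal $M$-point error, with no additive term. Polynomially many nodes suffice if the data lie within a bounded number of bandwidths, or if the factor three is replaced by a power of $M$. For empirical targets, these quantizations are computed deterministically in polynomial time in exact arithmetic. Negative weights are essential: even for a Gaussian target, nonnegative weights need $\exp(\Omega(M^{1/4}))$ nodes to reach any constant factor. The main tool is a dimension-free guarantee for a single step of the classical mean shift algorithm.

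## 1 INTRODUCTION

Quantization replaces a probability measure $\pi$ on $\mathbb R^d$ by a few weighted points, for use in clustering, compression or numerical integration. Belhadji, Sharp and Marzouk (2025) study the version in which the nodes are free, the weights are real, and the error is the MMD:

$$e_M(\pi):=\inf_{w_i\in\mathbb R,\ y_i\in\mathbb R^d}\Big\|\pi-\sum_{i=1}^M w_i\delta_{y_i}\Big\|_\kappa,\qquad \|\tau\|_\kappa^2:=\iint\kappa\,d\tau\,d\tau. \tag{1}$$

We write $e_M^+(\pi)$ when the weights must be nonnegative. Throughout, $\kappa$ is the squared-exponential kernel. Rescaling the data absorbs the bandwidth, so we take

$$\kappa(x,y)=e^{-|x-y|^2},\qquad k(x,y):=\sqrt{\kappa(x,y)}.$$

The *mean shift interacting particles* (MSIP) algorithm of Belhadji et al. performs well in high dimension. They report errors close to an eigenvalue benchmark and, in planar examples, positive final weights. Their guarantees concern descent, which leaves two questions. Can one compute a quantization that provably competes with (1) when $d$ is large? Does anything come of allowing negative weights?

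A useful answer must bound the *relative* error. In high dimension, $\|\pi\|_\kappa$ can be exponentially small, and the Monte Carlo bound $M^{-1/2}$ is then worse than the error of the zero measure. Our **main contributions** are as follows:

- We compute quantizations with error at most $3e_M(\pi)$ and $M^{O(\log M)}$ nodes. No constant depends on $\pi$, $d$ or the bandwidth. Two variants use nonnegative weights and polynomially many nodes.
- We prove that one mean shift step from a data point reaches a high value of the kernel density estimator (KDE). The loss is controlled by a mutual information and does not involve the dimension.
- We show that real weights can need exponentially fewer nodes than nonnegative weights. In particular, positivity of optimal weights fails in high dimension.

Section 2 reviews related work, Section 3 states the main results, and Section 4 gives examples that limit possible improvements. Section 5 is a discussion. The appendices contain the algorithm and the proofs.

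**Notation.** The letter $C$ denotes absolute constants that may change from line to line. We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. The reproducing kernel Hilbert space of $\kappa$ is $\mathcal H$. The KDE of a measure $\tau$ is $v_\tau:=\int\kappa(x,\cdot)\,d\tau(x)$, so $\|v_\tau\|_{\mathcal H}=\|\tau\|_\kappa\ge\sup|v_\tau|$. A *discrete measure* is a finite nonnegative measure with finite support. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

## 2 BACKGROUND AND RELATED WORK

Many quadrature rules have errors bounded through the eigenvalues of $\kappa$ (Bach, 2017; Hayakawa et al., 2022; Neumayer et al., 2026), and kernel thinning improves on the Monte Carlo rate (Dwivedi and Mackey, 2024). These results do not compare the error with the optimum (1) for the given target. Chen et al. (2025) bypass global optimization by studying stationary points.

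On the line, locally optimal weights are positive (Karvonen et al., 2019). There, for compactly supported targets, all local minima are also accurate once $M$ is large (Logarajah et al., 2026). We know of no earlier dimension-free relative-error guarantee for (1).

### 2.1 Clustering

For $k$-means, a constant-factor approximation is easy to compute if extra centers are allowed (Aggarwal et al., 2009), and projecting onto principal components costs only a constant factor (Drineas et al., 2004). We prove MMD counterparts of both facts. Since $\|\tau\|_\kappa$ is proportional to the $L^2$ norm of $\tau*\mathcal N(0,\mathrm{Id}/4)$, they also apply to the reduction of Gaussian mixtures with a common covariance.

### 2.2 Mean shift

For a discrete measure $\nu$ and the kernel $k$, the mean shift map (Fukunaga and Hostetler, 1975) is

$$\Psi_\nu(x):=\frac{\int x'k(x,x')\,d\nu(x')}{\int k(x,x')\,d\nu(x')}.$$

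Its convergence theory concerns critical points of the KDE (Yamasaki and Tanaka, 2024). Lee et al. (2021) approximate the global mode by other methods, which are not polynomial-time in high dimension.

### 2.3 Structured low-rank approximation

A measure with $M$ atoms has moment matrices of rank at most $M$. Ma et al. (2024) use this to bound from below the error of finite Gaussian mixtures, and Curto and Fialkow (1996) give an exact converse.

The closest approximate converse we know is that of Kapralov et al. (2023). They show that a positive semidefinite Toeplitz matrix has a near-optimal low-rank approximation that is itself Toeplitz, with a logarithmic increase in rank and a small additive error. Their measures live on the circle. Ours live in arbitrary dimension, which must not enter the bounds.

## 3 MAIN RESULTS

Section 3.1 states the approximation theorem. Its proof has three ingredients. Section 3.2 reduces the dimension and compresses most of the target with nonnegative weights. Section 3.3 treats the remainder with mean shift and real weights.

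### 3.1 A spectral lower bound and its converse

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the integral operator of $k$ on $L^2(\pi)$. For an empirical measure, these are the eigenvalues of $(k(x_i,x_j)/N)_{i,j\le N}$. Define

$$T_M(\pi):=\Big(\sum_{j>M}\lambda_j^2\Big)^{1/2}.$$

Let $\varphi$ be a feature map of $k$, and set $\Sigma_\tau:=\int\varphi(x)\varphi(x)^\top d\tau(x)$. Then $\|\Sigma_\tau\|_2=\|\tau\|_\kappa$. By the Eckart–Young theorem, $T_M(\pi)$ is the distance from $\Sigma_\pi$ to the operators of rank at most $M$. This gives the elementary bound

$$T_M(\pi)\le e_M(\pi)\le e_M^+(\pi). \tag{2}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for every $d$, every probability measure $\pi$ on $\mathbb R^d$, and every $M\ge2$.*

*(a) If $m\ge M^{C\log M}$, then $e_m(\pi)\le3\,T_M(\pi)$.*

*(b) If $\kappa(x,y)\ge\beta>0$ for all $x,y\in\operatorname{supp}\pi$ and $m\ge CM^7/\beta^2$, then $e_m^+(\pi)\le3\,T_M(\pi)$.*

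*(c) If $m\ge CM^4$, then $e_m^+(\pi)\le CM^{5/2}\,T_M(\pi)$.*

*If $\pi$ has $N$ atoms, quantizations meeting these bounds can be computed deterministically with $\mathrm{poly}(N,d)$ exact arithmetic operations, exponentials and symmetric eigendecompositions.*

By (2), each bound holds with $e_M(\pi)$ in place of $T_M(\pi)$. There is no additive term, so the bounds remain informative when the optimal error is exponentially small. Part (b) covers a bandwidth comparable to the diameter of the data. The proof is given in Appendix B.6.

### 3.2 Projection and nonnegative compression

For a subspace $E\subset\mathbb R^d$, let $\pi_E$ be the image of $e^{-\operatorname{dist}(x,E)^2}d\pi(x)$ under orthogonal projection onto $E$.

**Proposition 3.2.** *Let $\pi$ be discrete and $n\ge M$. There is a subspace $E$ of dimension $\min(d,Mn)$ such that $T_M(\pi_E)\le T_M(\pi)$ and, for every finite signed measure $\mu$ on $E$,*

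$$\|\pi-\mu\|_\kappa^2\le\Big(4+\frac{2M}{\sqrt{n-M+1}}\Big)T_M(\pi)^2+\|\pi_E-\mu\|_\kappa^2.$$

The subspace is built from first moments of $\pi$ against products of eigenfunctions. After this step, polynomial dependence on the dimension is harmless.

**Proposition 3.3.** *Let $\rho$ be a discrete measure on $\mathbb R^D$, and let $T>0$ satisfy $T\ge T_M(\rho)$.*

*(i) We can write $\rho=\rho_1+\rho_2$ with $\rho_1,\rho_2\ge0$ and $\|\rho_2\|_\kappa\le CD\sqrt M\,T$, in such a way that for each $n\ge1$ some $\mu\ge0$ with at most $n+CDM^2$ atoms satisfies*

$$\|\rho_1-\mu\|_\kappa\le CD\sqrt{M/n}\;T.$$

*(ii) If $\kappa\ge\beta$ on the support of $\rho$, some $\mu\ge0$ with at most $C(DM^2+D^2M/\beta^2)$ atoms satisfies $\|\rho-\mu\|_\kappa\le\sqrt2\,T$.*

These propositions are proved in Appendices B.2 and B.3. They give parts (b) and (c) of Theorem 3.1.

### 3.3 One step of mean shift

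The remainder $\rho_2$ may resemble a high-dimensional Gaussian cloud, whose points all lie far from its center. The next result locates such centers.

**Theorem 3.4.** *Let $\nu\ne0$ be a discrete measure on $\mathbb R^d$. Let $(X,X')$ have law $k(x,x')\nu(x)\nu(x')/\|\nu\|_k^2$, and put $\mathcal I:=I(X;X')$. Then*

$$\mathbb E\log\,(k*\nu)\big(\Psi_\nu(X)\big)\ \ge\ \log\|\nu\|_k-41\,\mathcal I,$$

*where $(k*\nu)(y)=\int k(x,y)\,d\nu(x)$.*

Since $k*\nu\le\|\nu\|_k$ everywhere, this compares one mean shift step with the *global* mode. Reweighting the data by the leading eigenfunction turns it into a spectral statement.

**Corollary 3.5.** *Let $\rho\neq0$ be discrete, and let $\lambda_1$ and $\psi>0$ be the leading eigenvalue and eigenfunction of $k$ on $L^2(\rho)$. For some atom $x$ of $\rho$, the point $c=\Psi_{\psi\rho}(x)$ satisfies*

$$\lambda_1\big(\lambda_1/\|\rho\|_\kappa\big)^{164}\le v_\rho(c)\le\sup v_\rho\le\lambda_1.$$

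We apply the corollary repeatedly to split a measure into clusters. Finite-difference stencils, whose weights have both signs, then reproduce the low-rank part of the measure.

**Proposition 3.6.** *Let $\rho$ be a discrete measure on $\mathbb R^D$ and $0<\delta\le1/2$. There is a signed measure $\mu$ with at most $(D+1)^{C\log(M/\delta)}$ atoms such that*

$$\|\rho-\mu\|_\kappa\le T_M(\rho)+\delta\|\rho\|_\kappa.$$

The proofs are given in Appendices B.4 and B.5.

## 4 EXAMPLES

### 4.1 Example 1: a Gaussian target

**Theorem 4.1.** *Let $s=d^{-3/4}$ and $\pi=\mathcal N\big(0,\frac{s}{2(1-s)}\mathrm{Id}\big)$ on $\mathbb R^d$. For all large $d$,*

$$e_m^+(\pi)\ \ge\ \tfrac14\,d^{1/4}\,e_{2d+1}(\pi)\qquad\text{whenever } m<\exp(d^{1/4}/8).$$

Take $M=2d+1$. Then Theorem 3.1(a) fails for nonnegative weights, and the factor in part (c) must grow as a power of $M$. Moreover, every $M$-point quantization within a constant factor of the optimum has a negative weight once $d$ is large.

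### 4.2 Example 2: a narrow cluster

**Proposition 4.2.** *If $M=d+1$ and $m\le M^2/6$, the ratio $e_m(\pi)/T_M(\pi)$ is unbounded over discrete probability measures on $\mathbb R^d$.*

Thus any dimension-free converse to (2) needs at least quadratically many nodes, whatever the factor. Both results are proved in Appendix B.7.

## 5 DISCUSSION

Real weights make the inner problem in (1) a linear system. Theorems 3.1 and 4.1 show that they also change what can be achieved in high dimension. The quantity $T_M$ gives a computable lower bound against which any output, including that of MSIP, can be checked. Any descent method started from our quantization keeps its guarantee.

Our results have several limitations. They use more than $M$ nodes, their constants are far from practical, and we do not analyze rounding errors. They concern only the squared-exponential kernel and say nothing about MSIP from an arbitrary initialization. The main remaining question is whether the node count in Theorem 3.1(a) can be made polynomial.

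## References

- Aggarwal, A., Deshpande, A., and Kannan, R. (2009). Adaptive sampling for k-means clustering. *APPROX*.
- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- Bansal, N. (2019). On a generalization of iterated and randomized rounding. *STOC*.
- Belhadji, A., Sharp, D., and Marzouk, Y. (2025). Weighted quantization using MMD: From mean field to mean shift via gradient flows. arXiv:2502.10600.
- Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X., and Oates, C. J. (2025). Stationary MMD points. arXiv:2505.20754.
- Curto, R. and Fialkow, L. (1996). Solution of the truncated complex moment problem for flat data. *Mem. AMS*.
- Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*.
- Drineas, P., Frieze, A., Kannan, R., Vempala, S., and Vinay, V. (2004). Clustering large graphs via the singular value decomposition. *Machine Learning*.
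- Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *JMLR*.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*.
- Eldan, R., Lehec, J., and Shenfeld, Y. (2020). Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Stat.*
- Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory*.
- Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Harrell, E. and Stubbe, J. (1997). On trace identities and universal eigenvalue estimates for some partial differential operators. *Trans. AMS*.
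- Hayakawa, S., Oberhauser, H., and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.
- Kapralov, M., Lawrence, H., Makarov, M., Musco, C., and Sheth, K. (2023). Toeplitz low-rank approximation with sublinear query complexity. *SODA*; arXiv:2211.11328.
- Karvonen, T., Kanagawa, M., and Särkkä, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.*
- Lee, J. C. H., Li, J., Musco, C., Phillips, J. M., and Tai, W. M. (2021). Finding an approximate mode of a kernel density estimate. *ESA*.
- Logarajah, T. J., Knoblauch, J., and Sharrock, L. (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
- Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- Neumayer, S., Schäfer, M., and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
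- Yamasaki, R. and Tanaka, T. (2024). Convergence analysis of mean shift. *IEEE TPAMI*.

## A Algorithm listing

**Algorithm 1** (Theorem 3.1(a)). *Input:* a measure $\pi$ with $N$ atoms, and $M$.

1. If $N$ is within the node budget, return $\pi$.
2. Project $\pi$ as in Proposition 3.2, with $n=M^2$.
3. Split $\pi_E=\rho_1+\rho_2$ and compress $\rho_1$ as in Proposition 3.3.
4. Repeatedly find a center $c_i$ for what remains of $\rho_2$ by one mean shift step, and remove its cluster (Appendix B.5).
5. Add a stencil of nodes at each midpoint $(c_i+c_j)/2$.
6. Return the nodes from steps 3 and 5 with their optimal real weights.

Parts (b) and (c) use only projection and nonnegative compression.

**Cost.** After step 1, both $M$ and the number of output nodes are below $N$. The operators in Appendices B.2 and B.3 that the algorithm uses act on the span of the $N$ feature vectors, so their matrices come from the kernel matrix. The loops in Lemma B.2 and Appendix B.5 each run at most $N$ times. The second loop also needs the Gram matrix

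$$k(x,c)\,k(y,c)\Big(e^{\langle x-c,y-c\rangle}-\sum_{j<n}\frac{\langle x-c,y-c\rangle^j}{j!}\Big)$$

over pairs of atoms. Step 6 is a linear system. The total cost is therefore polynomial in $N$ and $d$.

## B Proofs

### B.1 Preliminaries

We use the feature map

$$\varphi(x)=e^{-|x|^2/2}\big(x^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}\in\mathbb F:=\ell^2(\mathbb N^d).$$

These unit vectors are linearly independent and have dense span. Rigid motions of $\mathbb R^d$ preserve their inner products, so we may move the origin and rotate the axes. If $0\le\rho'\le\rho$, then $\Sigma_{\rho'}\preceq\Sigma_\rho$. Hence the eigenvalues, $T_M$ and $\|\cdot\|_\kappa$ are monotone on nonnegative measures.

Define the lowering operators $(a_lw)_\alpha=\sqrt{\alpha_l+1}\,w_{\alpha+e_l}$, with adjoints $a_l^\top$. On finite combinations of feature vectors,

$$a_l\varphi(x)=x_l\varphi(x),\qquad a_la_{l'}^\top-a_{l'}^\top a_l=\delta_{ll'}\mathrm{Id},\qquad |a_lw|^2=\sum_\alpha\alpha_lw_\alpha^2. \tag{3}$$

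Consequently, for every finitely supported signed measure $\tau$,

$$a_l\Sigma_\tau=\Sigma_\tau a_l^\top. \tag{4}$$

**Lemma B.1.** *Let $w=\sum_i b_i\varphi(x_i)$ and $W=\sum_{i,j}b_{ij}\varphi(x_i)\varphi(x_j)^\top$ be finite sums, with $b_{ij}=-b_{ji}$. Then, for every $x$,*

$$\sum_l|(a_l-x_l)w|^2\ge|w|^2-\langle w,\varphi(x)\rangle^2,\qquad \sum_l\|a_lW-Wa_l^\top\|_2^2\ge2\|W\|_2^2.$$

*Proof.* For the first inequality, translate $x$ to $0$ and use the last identity in (3).

For the second, the map $\varphi(x)\varphi(y)^\top\mapsto\varphi(\frac{x+y}{\sqrt2})\otimes\varphi(\frac{x-y}{\sqrt2})$ preserves inner products. It turns $W\mapsto a_lW-Wa_l^\top$ into $\mathrm{Id}\otimes\sqrt2a_l$. By antisymmetry, the image of $W$ is orthogonal to $\mathbb F\otimes\varphi(0)$, so (3) applies again. ∎

The next lemma is a deterministic form of balanced rounding (Deville and Tillé, 2004; Bansal, 2019).

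**Lemma B.2.** *Let $\rho$ be discrete, let $g$ take values in $\mathbb R^q$, and let $\xi$ take values in a Hilbert space. Suppose $\int|\xi|\,d\rho\le S$ with $S>0$. For each $n\ge1$, there is $\mu\ge0$ on at most $n+2q+6$ atoms of $\rho$ with*

$$\int g\,d(\mu-\rho)=0,\qquad\Big|\int\xi\,d(\mu-\rho)\Big|\le3S/\sqrt n.$$

*Proof.* Assume $\rho\ne0$, with atoms $x_i$. Set

$$h_i=|\xi(x_i)|+S/\rho(\mathbb R^d),\qquad \xi_i=\xi(x_i)/h_i,\qquad S'=\sum_i\rho(x_i)h_i\le2S.$$

Represent a measure $\mu$ by $t_i=n\mu(x_i)h_i/S'$. Start from the vector $t^0$ of $\rho$, whose entries sum to $n$, and write $\Delta=\sum_i(t_i-t_i^0)\xi_i$.

Let $J=\{i:0<t_i<1\}$ and suppose $|J|\ge2q+6$. Consider the directions $z\in\mathbb R^J$ that preserve $\int g\,d\mu$ and $\sum t_i$, and satisfy $\langle z,t\rangle=0$ and $\langle\sum z_i\xi_i,\Delta\rangle=0$. They form a space of dimension at least $|J|/2$. The quadratic form $|\sum z_i\xi_i|^2$ has trace at most $|J|$, so some such $z\ne0$ has $|\sum z_i\xi_i|^2\le2|z|^2$.

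Move along $z$ until a coordinate in $J$ reaches $0$ or $1$, and repeat while $|J|\ge2q+6$. Each move increases $|\Delta|^2$ by at most twice the increase of $|t|^2$. The coordinates that move stay in $[0,1]$ and sum to at most $n$, so finally $|\Delta|^2\le2n$. At most $n$ coordinates are at least $1$, and the error is $S'|\Delta|/n\le3S/\sqrt n$. ∎

### B.2 Proof of Proposition 3.2

Write $T=T_M(\pi)$ and $\Sigma=\Sigma_\pi=\sum_j\lambda_ju_ju_j^\top$, summing over positive eigenvalues. Let $\Sigma_{>n}$ be the part with $j>n$. Choose $E$ of dimension $D=\min(d,Mn)$ containing the vectors

$$\int x\,\langle u_i,\varphi(x)\rangle\langle u_j,\varphi(x)\rangle\,d\pi(x)=\lambda_j\big(\langle u_i,a_lu_j\rangle\big)_{l\le d},\qquad i\le n,\ j\le M.$$

Rotate so that $E$ is spanned by the first $D$ axes. Let $\Gamma$ project $\mathbb F$ onto the indices $\alpha$ supported on these axes. Then $\Sigma_{\pi_E}=\Gamma\Sigma\Gamma$, which gives $T_M(\pi_E)\le T$. Also, $\Sigma-\Gamma\Sigma\Gamma$ is orthogonal to $\Sigma_\tau$ for every $\tau$ on $E$. It therefore suffices to bound $\|\Sigma-\Gamma\Sigma\Gamma\|_2^2$.

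For $l>D$ and $j\le M$, the vector $a_lu_j$ is orthogonal to $u_1,\dots,u_n$. By (4),

$$\lambda_ja_lu_j=\Sigma_{>n}a_l^\top u_j.$$

Put $N_j=\sum_{l>D}|a_lu_j|^2$, so that $|(\mathrm{Id}-\Gamma)u_j|^2\le\min(1,N_j)$. Let $J=\{j\le M:\lambda_j^2>\lambda_{n+1}T\}$, and let $V$ have columns $a_l^\top u_j$ for $l>D$ and $j\in J$. By (3), $V^\top V=\mathrm{Id}+G$, where

$$G_{(l,j),(l',i)}=\langle a_{l'}u_j,a_lu_i\rangle,\qquad \|G\|_2\le\sum_{j\in J}N_j.$$

The polar decomposition gives $VV^\top=O(\mathrm{Id}+G)O^\top$ with $\|O\|\le1$. Hence

$$\sum_{j\in J}\lambda_j^2N_j=\operatorname{tr}(\Sigma_{>n}^2VV^\top)\le T^2+\|\Sigma_{>n}^2\|_2\|G\|_2\le T^2+\lambda_{n+1}T\sum_{j\in J}N_j.$$

It follows that

$$\sum_{j\le M}\lambda_j^2\min(1,N_j)\le\sum_{j\in J}(\lambda_j^2-\lambda_{n+1}T)N_j+M\lambda_{n+1}T\le T^2+M\lambda_{n+1}T.$$

Adding the indices $j>M$, we obtain

$$\|\Sigma-\Gamma\Sigma\Gamma\|_2^2\le2\|(\mathrm{Id}-\Gamma)\Sigma\|_2^2\le4T^2+2M\lambda_{n+1}T.$$

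Finally, $(n-M+1)\lambda_{n+1}^2\le T^2$. ∎

### B.3 Proof of Proposition 3.3

We work on the range of $\Sigma=\Sigma_\rho=\sum_j\lambda_ju_ju_j^\top$. This space is spanned by the features of the atoms, so $a_l$ restricts to an operator $A_l$ on it. Set

$$\lambda=\frac{T}{2\sqrt M},\qquad f_j=\Big(1-\frac\lambda{\lambda_j}\Big)_+,\qquad F=\sum_jf_ju_ju_j^\top,\qquad H_l=A_lF-FA_l.$$

The rank $r$ of $F$ is at most $5M$, so $\lambda r\le3\sqrt M\,T$. Let $P$ project onto the range of $F$, and let $Q=\mathrm{Id}-P$. For an atom $x$, with $\varphi=\varphi(x)$, define

$$p=|Q\varphi|,\qquad b=|(P-F)\varphi|,\qquad\gamma^2=\sum_l|H_l\varphi|^2.$$

Then $|(\mathrm{Id}-F)\varphi|^2=p^2+b^2$ and $\int b^2d\rho=\sum_{\lambda_j>\lambda}\lambda^2/\lambda_j\le\lambda r$.

**Step 1: A sum rule.** We claim that

$$p^2|F\varphi|^2\le\gamma^2,\qquad\int\gamma^2d\rho\le D\lambda r. \tag{5}$$

Since $H_l\varphi=(a_l-x_l)F\varphi$, Lemma B.1 gives $\gamma^2\ge|F\varphi|^2-\langle F\varphi,P\varphi\rangle^2\ge|F\varphi|^2p^2$.

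The second bound is a commutator argument in the manner of Harrell and Stubbe (1997). Fix $A=A_l$ and write $A_{ij}=\langle u_i,Au_j\rangle$. By (4), $A_{ij}\lambda_j=A_{ji}\lambda_i$, so $s_{ij}:=A_{ij}A_{ji}\ge0$. By (3), $|A^\top u_i|^2\le|a_l^\top u_i|^2=1+|Au_i|^2$. Multiplying by $f_i$ and summing gives

$$r\ge\sum_{i,j}A_{ij}^2(f_i-f_j)=\sum_{i<j}s_{ij}(\lambda_i+\lambda_j)\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big)(f_i-f_j).$$

On the other hand,

$$\int|H_l\varphi|^2d\rho=\sum_{i,j}A_{ij}^2(f_i-f_j)^2\lambda_j=\sum_{i<j}s_{ij}(\lambda_i+\lambda_j)(f_i-f_j)^2.$$

As $0\le f_i-f_j\le\lambda(1/\lambda_j-1/\lambda_i)$ for $i<j$, this is at most $\lambda r$. Summing over $l$ proves (5).

**Step 2: Matching a few moments.** Let $U=\Sigma_\tau$, where $\tau$ is a signed measure on the atoms of $\rho$. The operator $W=FU-UF$ is antisymmetric, and (4) gives

$$A_lW-WA_l^\top=H_lU+UH_l^\top.$$

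Since $PWQ=FUQ$, Lemma B.1 yields

$$\|FUQ\|_2^2\le\tfrac12\|W\|_2^2\le\sum_l\|H_lU\|_2^2.$$

Now impose $PUP=0$ and $H_lUP=0$ for all $l$. Since $H_l$ has rank at most $2r$, these are at most $3Dr^2$ linear conditions on $\tau$. Under them,

$$\|\tau\|_\kappa^2\le2\|UQ\|_2^2\le4\sum_l\|H_lUQ\|_2^2+4\|(\mathrm{Id}-F)UQ\|_2^2=4\Big|\int\xi\,d\tau\Big|^2,$$

where $\xi=(H_1\varphi,\dots,H_D\varphi,(\mathrm{Id}-F)\varphi)\otimes Q\varphi$. Note that $|\xi|\le\gamma^2+p^2+b^2$.

For $0<\eta\le1$, let $\rho^\eta$ be the restriction of $\rho$ to $\{|F\varphi|^2\ge\eta\}$. By (5), $\int|\xi|\,d\rho^\eta\le9D\sqrt M\,T/\eta$. Lemma B.2 then gives $\mu\ge0$ with at most $n+CDM^2$ atoms and

$$\|\rho^\eta-\mu\|_\kappa\le\frac{CD}{\eta}\sqrt{M/n}\;T. \tag{6}$$

**Step 3: Part (i).** Take $\rho_1=\rho^{1/4}$. On the remaining atoms $|F\varphi|<1/2$, so $p^2+b^2\ge1/4$. By (5),

$$|F\varphi|^2\le4|F\varphi|^2(p^2+b^2)\le4\gamma^2+b^2.$$

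Thus $\operatorname{tr}(F\Sigma_{\rho_2}F)\le5D\lambda r$. Moreover,

$$0\preceq\Sigma_{\rho_2}\preceq2F\Sigma_{\rho_2}F+2(\mathrm{Id}-F)\Sigma(\mathrm{Id}-F).$$

The operator $(\mathrm{Id}-F)\Sigma(\mathrm{Id}-F)$ has eigenvalue at most $\min(\lambda_j,\lambda)$ on $u_j$, so its Hilbert–Schmidt norm is at most $2T$. Hence $\|\rho_2\|_\kappa\le CD\sqrt M\,T$.

**Step 4: Part (ii).** If $\lambda_1<2\lambda$, then $\|\rho\|_\kappa^2\le2T^2$ and we take $\mu=0$. Otherwise $f_1\ge1/2$. By the Perron–Frobenius theorem, $u_1$ is a positive combination of the features of the atoms. Its coefficients sum to at least $|u_1|=1$, so $\langle u_1,\varphi(x)\rangle\ge\sqrt\beta$ at every atom. Therefore $\rho^{\beta/4}=\rho$, and we apply (6) with $n=\lceil CD^2M/\beta^2\rceil$. ∎

### B.4 Proofs of Theorem 3.4 and Corollary 3.5

We observe $X+X'$ through Gaussian noise. This device comes from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022), and Eldan et al. (2020) use a related martingale to prove stability estimates.

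Write $\operatorname{mmse}(S\mid Y)=\mathbb E|S-\mathbb E[S\mid Y]|^2$. We use the I-MMSE formula (Guo et al., 2005). If $S$ is a square-integrable random vector, $B$ is an independent standard Brownian motion, and $Y_s=sS+B_s$, then

$$I(S;Y_t)=\frac12\int_0^t\operatorname{mmse}(S\mid Y_s)\,ds. \tag{7}$$

**Step 1: A variational bound.** Let $G=\mathbb E\langle X,X'\rangle$. For any random variable $W$ coupled with $X$, put $c_W=\mathbb E[X\mid W]$. With $\mathsf H$ denoting Shannon entropy, Jensen's inequality under the law of $X$ given $W$ yields

$$\mathbb E\log(k*\nu)(c_W)\ge\mathbb E\log\nu(X)+\mathsf H(X\mid W)-\tfrac12\big(\mathbb E|X|^2-\mathbb E|c_W|^2\big).$$

Computing $\mathsf H(X,X')=2\mathsf H(X)-\mathcal I$ from the joint law gives

$$\log\|\nu\|_k=\mathbb E\log\nu(X)+\mathsf H(X)-\tfrac12\mathcal I-\tfrac12\big(\mathbb E|X|^2-G\big).$$

Subtracting, and using $k*\nu\le\|\nu\|_k$, we get

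$$0\ \ge\ \mathbb E\log\frac{(k*\nu)(c_W)}{\|\nu\|_k}\ \ge\ \frac{\mathcal I}2-I(X;W)-\frac{G-\mathbb E|c_W|^2}2. \tag{8}$$

For $W=X'$ we have $c_W=\Psi_\nu(X')$. The theorem thus follows from

$$G-\mathbb E|\Psi_\nu(X)|^2\le81\,\mathcal I. \tag{9}$$

**Step 2: Decoupling.** Take $S=X+X'$ in (7). Given $Y_1=y$, the law of $(X,X')$ is proportional to

$$\nu(x)e^{\langle y,x\rangle-|x|^2}\cdot\nu(x')e^{\langle y,x'\rangle-|x'|^2}.$$

Hence $X$ and $X'$ are conditionally independent given $Y_1$.

By symmetry, $m_s:=\mathbb E[X\mid Y_s]=\mathbb E[X'\mid Y_s]$. This is a martingale, since $Y_s$ is sufficient for the observations up to time $s$. Conditional independence gives $\mathbb E|m_1|^2=G$. Thus

$$\varepsilon(s):=G-\mathbb E|m_s|^2=\mathbb E|m_1-m_s|^2$$

is nonnegative and nonincreasing. Expanding the squares shows that

$$\operatorname{mmse}(S\mid Y_s)=2\operatorname{mmse}(X'\mid Y_s)+2\varepsilon(s)=\mathbb E|S|^2-4G+4\varepsilon(s).$$

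The chain rule and $I(X;X'\mid Y_1)=0$ give $\mathcal I=I(S;Y_1)-2I(S;Y_1\mid X)$. Applying (7) to both terms,

$$\mathcal I=\int_0^1\Big(\tfrac12\operatorname{mmse}(S\mid Y_s)-\operatorname{mmse}(X'\mid X,Y_s)\Big)ds\ \ge\ \int_0^1\varepsilon(s)\,ds.$$

In particular, $\varepsilon(1/2)\le2\mathcal I$.

The increments $Y'=Y_{1/2}$ and $Y''=Y_1-Y_{1/2}$ are independent and identically distributed given $S$. By (7) again,

$$I(Y';Y'')=2I(S;Y_{1/2})-I(S;Y_1)=2\int_0^{1/2}\big(\varepsilon(s)-\varepsilon(s+\tfrac12)\big)ds\le2\mathcal I.$$

**Step 3: A center that carries little information.** Draw $Z$ from the law of $Y''$ given $Y'$, conditionally independently of everything else. Then $(Y',Z)$ has the law of $(Y',Y'')$, and data processing gives $I(X;Z)\le2\mathcal I$.

Both $m_{1/2}$ and $\mathbb E[X\mid Y'']$ are at squared $L^2$ distance $\varepsilon(1/2)$ from $m_1$. Since $c_Z=\mathbb E[m_{1/2}\mid Z]$,

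$$\mathbb E|m_{1/2}-c_Z|^2=\operatorname{mmse}(m_{1/2}\mid Y'')\le4\varepsilon(1/2).$$

The vectors $m_1$, $m_{1/2}$ and $c_Z$ are the conditional expectations of $X$ given $(Y',Y'',Z)$, $(Y',Z)$ and $Z$. Their increments are therefore orthogonal, and

$$G-\mathbb E|c_Z|^2=\mathbb E|m_1-c_Z|^2\le5\varepsilon(1/2)\le10\,\mathcal I. \tag{10}$$

**Step 4: The center is nearly determined by $X$.** Let $V=\operatorname{mmse}(c_Z\mid X)$, and let $Z'$ be a conditionally independent copy of $Z$ given $X$. Then $I(X;Z,Z')\le4\mathcal I$, so (8) gives $\mathbb E|c_{(Z,Z')}|^2\le G+7\mathcal I$. With $\bar c=(c_Z+c_{Z'})/2$, we also have

$$\mathbb E|c_{(Z,Z')}|^2\ge2\,\mathbb E\langle X,\bar c\rangle-\mathbb E|\bar c|^2=\mathbb E|c_Z|^2+V/2.$$

Together with (10), these bounds give $V\le34\,\mathcal I$.

By conditional independence, $\Psi_\nu(X)=\mathbb E[X'\mid X]=\mathbb E[m_1\mid X]$. Hence

$$G-\mathbb E|\Psi_\nu(X)|^2=\operatorname{mmse}(m_1\mid X)\le\big(\sqrt{10}+\sqrt{34}\big)^2\mathcal I\le81\,\mathcal I.$$

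This is (9). ∎

**Proof of Corollary 3.5.** Normalize $\psi$ in $L^2(\rho)$ and take $\nu=\psi\rho$. Then $\|\nu\|_k^2=\lambda_1$, and $X$ has law $\psi^2\rho$. By Jensen's inequality,

$$\mathcal I=\mathbb E\log\frac{k(X,X')}{\lambda_1\psi(X)\psi(X')}\le\log\frac{\|\rho\|_\kappa^2}{\lambda_1^2}.$$

The leading unit eigenvector of $\Sigma_\rho$ is $u_1=\int\varphi\,d\nu/\|\nu\|_k$. Theorem 3.4 gives an atom $x$ such that $c=\Psi_\nu(x)$ has $\langle u_1,\varphi(c)\rangle\ge e^{-41\mathcal I}$. For every $y$, the value $v_\rho(y)=\langle\varphi(y),\Sigma_\rho\varphi(y)\rangle$ lies between $\lambda_1\langle u_1,\varphi(y)\rangle^2$ and $\lambda_1$, which proves the claim. ∎

### B.5 Proof of Proposition 3.6

We may assume $\|\rho\|_\kappa=1$. Set

$$\theta=\frac{\delta^2}{72M},\qquad\zeta=\theta^{165},\qquad\eta=\frac{\theta\zeta^2}8.$$

Let $n$ be the least integer with $\eta^{-5/2}2^{-n/2}\le\zeta/2$, so that $n\le C\log(M/\delta)$.

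Let $\Pi_c$ project orthogonally onto the vectors $w$ for which $\langle w,\varphi(x)\rangle/k(x,c)$ is a polynomial of degree less than $n$. For $c=0$, it keeps the coordinates with $|\alpha|<n$. Write $\Pi_c^\perp=\mathrm{Id}-\Pi_c$.

**Step 1: Extracting one cluster.** Suppose $0\le\rho'\le\rho$ and $\|\Sigma_{\rho'}\|>\theta$. We find a center $c$ and a set $A$ of atoms with

$$\big\|\rho'|_A\big\|_\kappa\ge\zeta/2,\qquad\big\|\Pi_c^\perp\Sigma_{\rho'|_A}\Pi_c^\perp\big\|\le2\eta. \tag{11}$$

Corollary 3.5 gives $c$ with $v_{\rho'}(c)\ge\zeta$. Translate so that $c=0$. For a unit vector $w$ in the range of $\Pi_0^\perp$,

$$\langle w,\varphi(x)\rangle\,k(x,0)=\langle\tilde w,\varphi(\sqrt2x)\rangle,\qquad\tilde w_\alpha=2^{-|\alpha|/2}w_\alpha.$$

Here $|\tilde w|\le2^{-n/2}$, and $\varphi(\sqrt2\,\cdot)$ is a feature map of $\kappa$. Since $\kappa\ge0$, changing the signs of the weights of $\rho'$ does not increase its $\kappa$-norm. Therefore

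$$\int|\langle w,\varphi(x)\rangle|\,k(x,0)\,d\rho'(x)\le2^{-n/2}. \tag{12}$$

Let $w_1,\dots,w_r$ be the orthonormal eigenvectors of $\Pi_0^\perp\Sigma_{\rho'}\Pi_0^\perp$ with eigenvalue above $\eta$. This operator has Hilbert–Schmidt norm at most $1$, so $r\le\eta^{-2}$. Define

$$A=\Big\{x:\ \sum_j|\langle w_j,\varphi(x)\rangle|\le\sqrt\eta\,k(x,0)\Big\}.$$

By (12), $\int_{A^c}\kappa(x,0)\,d\rho'\le\eta^{-5/2}2^{-n/2}\le\zeta/2$. Hence $v_{\rho'|_A}(0)\ge\zeta/2$, which gives the first bound in (11).

For the second, split $\Pi_0^\perp\Sigma_{\rho'|_A}\Pi_0^\perp$ into blocks along the span of the $w_j$ and its complement. The first diagonal block has trace at most $\eta\,v_{\rho'}(0)\le\eta$. The second has norm at most $\eta$, by monotonicity. The norm of a positive semidefinite operator is at most the sum of the norms of its diagonal blocks, so (11) follows.

**Step 2: Truncating the features.** Start from $\rho$ and remove such sets $A_1,\dots,A_q$, with centers $c_1,\dots,c_q$, until the remainder has $\|\Sigma_{\rho'}\|\le\theta$. Since $\kappa\ge0$, we have $\sum_i\|\rho|_{A_i}\|_\kappa^2\le1$. Thus $q\le4/\zeta^2$.

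Define operators from $L^2(\rho)$ to $\mathbb F$ by

$$\mathcal Sf=\int f\varphi\,d\rho,\qquad\mathcal S_if=\Pi_{c_i}\int_{A_i}f\varphi\,d\rho,\qquad\tilde{\mathcal S}=\sum_i\mathcal S_i.$$

Then $\mathcal S\mathcal S^\top=\Sigma_\rho$ and $\|\mathcal S\|\le1$. The sets $A_i$ are disjoint, so (11) gives

$$\|\mathcal S-\tilde{\mathcal S}\|^2\le\theta+2q\eta\le2\theta.$$

Let $P$ project $L^2(\rho)$ onto its $M$ leading eigenfunctions, and put $U=\tilde{\mathcal S}P\tilde{\mathcal S}^\top$. We have $\|\Sigma_\rho-\mathcal SP\mathcal S^\top\|_2=T_M(\rho)$ and $\|P\|_2\le\sqrt M$. Hence

$$\|\Sigma_\rho-U\|_2\le T_M(\rho)+3\sqrt{2\theta M}=T_M(\rho)+\delta/2.$$

**Step 3: Placing the nodes.** Since $\varphi\varphi^\top$ is a feature map of $\kappa$, the map $V\mapsto\langle\varphi(\cdot),V\varphi(\cdot)\rangle$ is a contraction from Hilbert–Schmidt operators to $\mathcal H$. It sends $\Sigma_\rho$ to $v_\rho$. Let $g_{ij}$ be the image of $\mathcal S_iP\mathcal S_j^\top$. Then

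$$\Big\|v_\rho-\sum_{i,j}g_{ij}\Big\|_{\mathcal H}\le T_M(\rho)+\delta/2,\qquad\|g_{ij}\|_{\mathcal H}\le\sqrt M.$$

The product $k(\cdot,c_i)k(\cdot,c_j)$ is a multiple of $\kappa(\cdot,z)$, where $z=(c_i+c_j)/2$. So $g_{ij}$ is $\kappa(\cdot,z)$ times a polynomial of degree at most $2n$. We approximate it using the stencil $\{z+h\alpha:\alpha\in\mathbb N^D,\ |\alpha|\le2n\}$, which has at most $(D+1)^{2n}$ nodes.

Translate $z$ to $0$, and put $K(y)=e^{|y|^2}\kappa(\cdot,y)$. The functions $\partial^\alpha K(0)/\sqrt{2^{|\alpha|}\alpha!}$ with $|\alpha|\le2n$ are orthonormal in $\mathcal H$, and their span contains $g_{ij}$. The map $K$ extends to an entire function of $y\in\mathbb C^D$ with norm $e^{|y|^2}$. By Cauchy's estimates, its mixed derivatives of order $j$ along unit vectors have norm at most $e^4j^j$ on the unit ball.

For $h\le1/(2n)$, the forward difference quotient of order $\alpha$ is an average of $\partial^\alpha K$ over points within $2nh$ of $0$. It thus differs from $\partial^\alpha K(0)$ by at most $e^4h(2n+1)^{2n+2}$. Consequently, $g_{ij}$ lies within

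$$e^4h\,(2n+1)^{2n+2}(D+1)^n\sqrt M$$

of the KDE of a signed measure on the stencil. Choose $h$ to make this at most $\delta/(2q^2)$, and sum over $i,j$. The number of nodes is at most $q^2(D+1)^{2n}\le(D+1)^{C\log(M/\delta)}$. ∎

### B.6 Proof of Theorem 3.1

The quantities $T_M$, $e_m$ and $e_m^+$ are $1$-Lipschitz for $\|\cdot\|_\kappa$, and $\pi$ is a limit of empirical measures on its support. We may therefore assume that $\pi$ is discrete. Put $T=T_M(\pi)$. If $T=0$, then $\pi$ has at most $M$ atoms, so assume $T>0$.

For (a) and (b), apply Proposition 3.2 with $n=M^2$. Then $D=\dim E\le M^3$, and the coefficient of $T^2$ is at most $4+4/\sqrt3<7$. It suffices to approximate $\pi_E$ within $\sqrt2\,T$ by a measure on $E$.

**Part (a).** Split $\pi_E=\rho_1+\rho_2$ by Proposition 3.3(i). With $CM^7$ atoms, we approximate $\rho_1$ within $T/5$. Next apply Proposition 3.6 to $\rho_2$, with $\delta=1/(CD\sqrt M)$ small enough that $\delta\|\rho_2\|_\kappa\le T/5$. Since $T_M(\rho_2)\le T$, this approximates $\rho_2$ within $6T/5$ using $M^{C\log M}$ atoms. The total error is at most $7T/5<\sqrt2\,T$.

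**Part (b).** Projection shortens distances, so $\kappa\ge\beta$ on the support of $\pi_E$. Apply Proposition 3.3(ii).

**Part (c).** Apply Proposition 3.2 with $n=M$, so that $D\le M^2$. Then apply Proposition 3.3(i) with $n=M$ and discard $\rho_2$. This uses at most $CM^4$ atoms, and the error is at most $C(\sqrt M+D+D\sqrt M)T\le CM^{5/2}T$.

The cost was bounded in Appendix A. ∎

### B.7 Proofs of Theorem 4.1 and Proposition 4.2

Put $z=\sqrt2x$ and $\mathbf e(z)=(z^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\mathbf e(z),\mathbf e(z')\rangle=e^{\langle z,z'\rangle}$. Then $e^{-|x|^2}\mathbf e(z)$ is a feature map of $\kappa$.

**Proof of Theorem 4.1.** Divide all embeddings and errors by $v_\pi(0)$. The target becomes $\mathbf v=\mathbb E\,\mathbf e(z)$ with $z\sim\mathcal N(0,s\,\mathrm{Id})$. A quantization becomes $\mathbf u=\sum_i\omega_i\mathbf e(z_i)$, where $\omega_i$ has the sign of $w_i$. Set $a=s\sqrt d=d^{-1/4}$ and $L=sd=d^{1/4}$.

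The components of $\mathbf v$ of degrees $0$, $1$ and $2$ are $1$, $0$ and $s\,\mathrm{Id}/\sqrt2$. The remaining components have total squared norm

$$(1-s^2)^{-d/2}-1-a^2/2\le a^4$$

for large $d$. As $h\to0$, the combination

$$\mathbf e(0)+\frac s{2h^2}\sum_{l=1}^d\big(\mathbf e(he_l)+\mathbf e(-he_l)-2\mathbf e(0)\big)$$

converges to the part of $\mathbf v$ of degree at most $2$. Hence $e_{2d+1}\le a^2$.

Now suppose that $m$ nonnegative weights give $|\mathbf u-\mathbf v|\le a/4$. For large $d$ we have $|\mathbf u|\le2$, and the degree $0$ component gives $\sum\omega_i\le2$. The trace of the degree $2$ component gives

$$\sum_i\omega_i|z_i|^2\ge L-\sqrt{2d}\,a/4\ge L/2.$$

The nodes with $|z_i|^2>L/8$ thus contribute at least $L/4$ to this sum. Nonnegativity gives $\sum\omega_i^2e^{|z_i|^2}\le|\mathbf u|^2\le4$. By Cauchy–Schwarz, for $L\ge16$,

$$(L/4)^2\le4m\sup_{t\ge L/8}t^2e^{-t}=m\,(L/4)^2e^{-L/8}.$$

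So $m\ge e^{L/8}$. For smaller $m$, we conclude that $e_m^+\ge a/4\ge\frac14d^{1/4}e_{2d+1}$. ∎

**Proof of Proposition 4.2.** The moments of order at most $3$ form a vector of length $\binom{d+3}3$. For discrete measures, these vectors fill a convex cone with nonempty interior. For signed measures with $m$ atoms, they form a semialgebraic set of dimension at most $m(d+1)<\binom{d+3}3$, whose closure has empty interior. Choose a discrete $\rho$, with more than $M$ atoms, whose moment vector lies outside that closure.

Let $\pi_s$ be $e^{|x|^2}$ times the image of $\rho$ under $x\mapsto sx$. This transformation is a bijection on signed measures with $m$ atoms. The degree $j$ component of the embedding of $\pi_s$ is $(\sqrt2s)^j/\sqrt{j!}$ times the $j$th moment tensor of $\rho$. Hence $e_m(\pi_s)\ge c_\rho s^3$ for $s\le1$, with $c_\rho>0$.

Exactly $M=d+1$ coordinates of $\varphi$ have $|\alpha|\le1$, so

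$$T_M(\pi_s)\le\sum_{j>M}\lambda_j\le\int\sum_{|\alpha|\ge2}\varphi_\alpha(x)^2\,d\pi_s(x)=O(s^4).$$

Normalizing the mass of $\pi_s$ does not change the ratio $e_m/T_M$, which tends to infinity as $s\to0$. ∎
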